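# Convolution Mode Regression with Heavy-Tailed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finn and Horta (2024) estimate the conditional mode from convolution-smoothed regression quantiles. Assuming bounded covariates, they bound the error uniformly over design points and bandwidths. We determine how far this assumption can be relaxed. In smooth models with nondegenerate modes, their bound holds on compact sets of design points if $\mathbb P(\|X\|>t)=O(t^{-6}\log^2t)$. In a class of heteroskedastic models whose modal quantile level varies, this condition is also necessary, because one correctly specified observation of high leverage creates a false peak.

In that class, with tail index $3\le a<16/3$ and nonzero leading bias, the best admissible bandwidth chosen in hindsight gives a uniform error of exact order $n^{-2(a-2)/(5a)}$. The same holds for all $2<a<7$ on a narrower range of bandwidths. Smoothing after estimation attains the faster rate $(\log n/n)^{2/7}$ whenever $a>7/3$. For heteroskedastic models we also obtain non-normal limit laws, an example of inconsistency with finite variance, and a convex modification that needs no moments.

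***Keywords:*** *Mode Regression; Convolution-based Smoothing; Heavy Tails; Leverage; Lower Bounds.*

## 1 Introduction

Mode regression summarizes a skewed response by its most likely value given the covariates. In economic data the covariates are often as skewed as the response. Income, wealth and firm size have Pareto-type tails, and the dispersion of the response tends to grow with them.

Finn and Horta (2024), henceforth FH, smooth the quantile regression objective and then minimize the implied quantile density. For bounded covariates they obtain

$$\widehat m_h(x)-m(x)=o(h^{1/2})+O_P\big((\log n/(nh))^{1/4}\big),\tag{1}$$

uniformly in $x$ and in $h\in[\underline h_n,\bar h_n]$, where $n\underline h_n^3/\log n\to\infty$ and $\bar h_n\to0$. We call such a range **admissible**. On it, (1) is equivalent to an error of $o_P(h^{1/2})$. Zhang, Kato and Ruppert (2023), henceforth ZKR, reverse the order and smooth the fitted regression quantiles.

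Our goal is to find the exact role of the bounded design. Suppose that the conditional scale grows linearly in $\|X\|$. An observation then adds to the FH criterion a spike of height about $\|X_i\|^2/(nh)$ and width about $h/\|X_i\|$. The spike can capture the estimate at nearby design points. Under the assumptions of Section 3.1, this produces three thresholds.

- **Six moments, for the FH bound.** Theorem 1 gives a tail condition that is necessary and sufficient for (1) to hold on all admissible ranges.
- **Seven moments, for the uniform rate $(\log n/n)^{2/7}$.** For tail index $2<a<7$ and nonzero leading bias, the best rate over an explicit range of bandwidths is $n^{-2(a-2)/(5a)}$. If $3\le a<16/3$, no admissible bandwidth does better, even a data-driven one (Theorem 2). For the ZKR estimator, any moment above $7/3$ suffices (Theorem 3).
- **Five moments, for normality.** For $h\asymp n^{-\gamma}$ with $1/7\le\gamma<1/5$, the limit is normal if $a>5$. Two different non-normal laws arise for $4<a<5$ and for $2/(1-\gamma)<a<4$ (Theorem 4).

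The uniform lower bounds require the modal quantile level to vary over design points at which the spikes point upward. Section 4 verifies every assumption in an explicit model.

### 1.1 Literature Review

**(1) Quantile-Based Mode Regression:** Ota, Kato and Hara (2019) obtain a Chernoff limit for an estimator based on difference quotients. ZKR obtain normality and the uniform rate $(\log n/n)^{2/7}$. Both allow covariates with four moments. However, both bound the conditional density below at central quantiles, uniformly over the support, which excludes an unbounded conditional scale. We know of no earlier necessary tail condition for these estimators or for that of FH. Without covariates, the normal limit goes back to Parzen (1962) and Eddy (1980).

**(2) Convolution Smoothing:** Fernandes, Guerre and Horta (2021) derive the bias and the uniform Hessian bound behind (1), for bounded covariates. He, Pan, Tan and Zhou (2023) treat light-tailed designs of growing dimension. The Hessian is a kernel estimator of the type introduced by Powell (1991).

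**(3) Heavy Tails:** Gueudré and Le Doussal (2014) solve the problem of optimizing a parabola plus a heavy-tailed Poisson process, which is the limit problem in Theorem 4(a). Fractional Brownian motion is a known limit of sums of random pulses (Cioczek-Georges and Mandelbrot, 1996). Our contribution is to show that, and when, these objects govern the estimator. The normalization in Theorem 3(c) is a familiar weighting device (Koenker and Zhao, 1994; Ling, 2005).

### 1.2 Organization

Section 2 defines the model and the estimators. Section 3 contains the main results. Section 4 studies an explicit design and proves inconsistency in it. Section 5 concludes. The Appendix proves two preliminary lemmas.

## 2 Convolution Mode Regression

### 2.1 Setup

We observe independent copies $(Y_i,X_i)$ of $(Y,X)\in\mathbb R\times\mathbb R^d$, with conditional cdf $F(\cdot|x)$, density $f(\cdot|x)$ and **quantile function**

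$$Q(\tau|x)=x^\top\beta(\tau),\qquad \tau\in(0,1),\ x\in\mathcal X .$$

Thus $Y=X^\top\beta(U)$, where $U=F(Y|X)$ is uniform and independent of $X$. Write $L=\|X\|$ and $\Theta=X/L$.

The **quantile density** is $q(\tau|x)=x^\top\beta'(\tau)=1/f(Q(\tau|x)|x)$. The **sparsity function** is

$$s_x(\tau)=-q(\tau|x)=-x^\top D(\tau)^{-1}\mathbb EX,\qquad D(\tau)=\mathbb E[XX^\top f(X^\top\beta(\tau)|X)].$$

If $\tau_x$ maximizes $s_x$, the **conditional mode** is $m(x)=x^\top\beta(\tau_x)$. Put $q_x=q(\tau_x|x)$ and $c_x=-s_x''(\tau_x)$.

### 2.2 Estimation

Let $k$ be a kernel with cdf $K$, let $k_h=k(\cdot/h)/h$, and let $\rho_\tau$ be the check function. The smoothed regression quantile $\widehat\beta_h(\tau)$ minimizes $n^{-1}\sum_i(k_h*\rho_\tau)(Y_i-X_i^\top b)$. This objective has gradient $\widehat G_h(b)-\tau\bar X$ and Hessian $\widehat\Gamma_h(b)$, where

$$\widehat G_h(b)=\frac1n\sum_iX_iK\Big(\frac{X_i^\top b-Y_i}h\Big),\qquad \widehat\Gamma_h(b)=\frac1n\sum_iX_iX_i^\top k_h(X_i^\top b-Y_i).$$

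Put $\widehat D_h(\tau)=\widehat\Gamma_h(\widehat\beta_h(\tau))$ and $\mathcal T=[\alpha,1-\alpha]$, with $0<\alpha<1/2$. The **FH estimator** is defined by

$$\widehat s_{x,h}(\tau)=-x^\top\widehat D_h(\tau)^{-1}\bar X,\qquad \widehat\tau_{x,h}\in\arg\max_{\mathcal T}\widehat s_{x,h},\qquad \widehat m_h(x)=x^\top\widehat\beta_h(\widehat\tau_{x,h}).$$

Let $G_h$ and $\Gamma_h$ be the expectations of $\widehat G_h$ and $\widehat\Gamma_h$, and let $G_0$ and $\Gamma_0$ be their limits as $h\to0$. Applying the same definitions to the expected objective gives $\beta_h$, $D_h$, $s_{x,h}$, $\tau_{x,h}$ and $m_h$.

The **ZKR estimator** starts from the Koenker–Bassett (1978) estimator $\widehat\beta$ and sets $\widetilde\beta=k_h*\widehat\beta$. It equals $x^\top\widetilde\beta(\widetilde\tau_x)$, where $\widetilde\tau_x$ minimizes $x^\top\widetilde\beta'$ on $\mathcal T$.

## 3 Main Results

### 3.1 Assumptions

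The first four assumptions are regularity conditions.

- **B1:** $X$ takes values in a closed set $\mathcal X\subset\{\|x\|\ge1\}$, $\mathbb EL^p<\infty$ for some $p>2$, and $\mathbb E[XX^\top]$ is nonsingular.
- **B2:** $\beta\in C^3(0,1)$, and $f$ is continuous, positive and bounded on $\mathbb R\times\mathcal X$. Its $y$-derivative $f^{(1)}$ is bounded, and uniformly continuous in $y$ uniformly in $x$.
- **B3:** $k$ is an even $C^2$ probability density, $k\le k(0)$, and $|k^{(j)}(u)|\le Ce^{-|u|}$ for $j=0,1,2$.
- **B4:** The design points form a compact set $\mathcal X_0\subset\mathcal X$. For $x\in\mathcal X_0$, the maximizer $\tau_x$ is unique, lies in $(\alpha,1-\alpha)$, and has $c_x>0$.

An intercept ensures $\|x\|\ge1$, and B3 allows the Gaussian kernel. FH use the condition $c_x>0$ in their proof, and we make it explicit.

The next assumptions describe the models in which leverage matters. Let $\mathcal S$ be the closure of $\{x/\|x\|:x\in\mathcal X\}$. Let $\mathcal S_\infty$ be the set of limits of $x/\|x\|$ as $\|x\|\to\infty$ in $\mathcal X$. Define

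$$w_x(\theta,\tau)=x^\top D(\tau)^{-1}\theta\;\theta^\top\beta'(\tau),\qquad w_x(\theta)=w_x(\theta,\tau_x),$$

$$\kappa(u,\theta)=\max\Big\{q_x\sqrt{2k(0)\,w_x(\theta)_+/c_x}\ :\ x\in\mathcal X_0,\ \tau_x=u\Big\},\qquad \max\emptyset=0 .$$

- **B5:** For $\theta\in\mathcal S$, $\theta^\top\beta(\cdot)$ is the quantile function of a $C^4$ density $g(\cdot|\theta)$. The function $g$ is positive and continuous on $\mathbb R\times\mathcal S$. It is bounded there, as are its first four derivatives in the first argument.
- **B6:** $\mathcal X_0$ is convex, and $\{u:\kappa(u,\theta)>0\}$ has positive measure for every $\theta\in\mathcal S_\infty$.
- **B7:** For some $a>2$, $t^a\,\mathbb P(L>t,\Theta\in\cdot)$ converges weakly to a finite nonzero measure $\sigma$.

Under B5, $f(y|X)=g(y/L\,|\Theta)/L$, so the conditional scale is of order $L$. The heteroskedastic specification simulated by FH has this form. Given convexity, B6 holds if $\tau_x$ is nonconstant and $w_x(\theta)>0$ on $\mathcal X_0\times\mathcal S_\infty$.

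Throughout, $\ell=\log n$, $\mathcal T'=[\alpha/2,1-\alpha/2]$, and $\mathcal B$ is a closed ball with $\beta(\mathcal T')$ in its interior. The norm $\|\cdot\|_\infty$ is the supremum over $\mathcal X_0$. A sequence is *polynomially small* if it is $O(n^{-\epsilon})$ for some $\epsilon>0$. We write $A_n\asymp_PB_n$ if both ratios are $O_P(1)$, and "whp" for "with probability tending to one".

### 3.2 The Effect of a Single Observation

The first lemma shows that the smoothed coefficients themselves tolerate heavy tails.

**Lemma 1.** Under B1–B3, uniformly in $\tau\in\mathcal T'$ and $0<h\le\bar h_n\to0$,

$$\beta_h-\beta=O(h^2),\qquad \widehat\beta_h-\beta_h=O_P(n^{-1/2}).$$

Under B1–B5, $\beta_h\to\beta$ in $C^3(\mathcal T')$. For small $h$, $\tau_{x,h}=\tau_x+O(h^2)$ is unique and continuous in $x\in\mathcal X_0$, and

$$s_{x,h}(\tau_{x,h})-s_{x,h}(\tau)\ge c(\tau-\tau_{x,h})^2,\qquad\tau\in\mathcal T.\tag{2}$$

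The left side is $(c_x/2+o(1))(\tau-\tau_{x,h})^2$ as $h+|\tau-\tau_{x,h}|\to0$. Moreover, $m_h=m+h^2\mathfrak b+o(h^2)$ uniformly on $\mathcal X_0$, where, with $\mu_2=\int u^2k(u)\,du$,

$$\mathfrak b(x)=x^\top B(\tau_x)-\frac{q_x}{c_x}x^\top B''(\tau_x),\qquad B(\tau)=-\frac{\mu_2}2D(\tau)^{-1}\mathbb E[Xf^{(1)}(X^\top\beta(\tau)|X)].\tag{3}$$

*Proof.* See Appendix A.1. ∎

Fix a threshold $r=r_n\in[1,n]$. Call observation $i$ **large** if $L_i>r$. Call a large observation **active** at $b$ if $|X_i^\top b-Y_i|\le h\ell^2$. Let $J_h(b)$ be the part of $\widehat\Gamma_h(b)$ due to large observations, and let $N_h(b)$ be the centered remaining part. Then

$$\widehat\Gamma_h=\Gamma_h-\mathbb EJ_h+N_h+J_h.\tag{4}$$

Put $\mathcal J_h=\sup_{b\in\mathcal B}\operatorname{tr}J_h(b)$ and

$$\omega_h(u)^2=\frac{\ell}{nh}\,\mathbb E\big[L^3\min\{1,(Lu/h)^2\};\,L\le r\big].$$

**Lemma 2.** Under B1–B3 and B5, whp, the following hold for all $b,b'\in\mathcal B$ and $1/n\le h\le1$.

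(i) We have
$$\|N_h(b)\|\le C\Big\{\omega_h(\infty)+\frac{r^2\ell}{nh}\Big\},\qquad \|N_h(b)-N_h(b')\|\le C\Big\{\omega_h(\|b-b'\|)+\frac{r^2\ell}{nh}\Big\}.$$

(ii) Inactive observations contribute at most $1/n$ to $\operatorname{tr}J_h(b)$. If $h_n^*\ge1/n$ and $nh_n^*\,\mathbb E[\sup_yf(y|X);L>r]$ is polynomially small, then at most $C$ observations are active at $b$ when $h\le h_n^*$.

Without B5, the same holds with $L^4$ in place of $L^3$ in $\omega_h$.

*Proof.* See Appendix A.2. ∎

From now on $M=M_n\le n$ is a sequence with $1/M$ polynomially small, and

$$r=M/\ell,\qquad \delta=M/\sqrt{nh},\qquad S_i=L_i/M .$$

**Lemma 3.** Assume B1–B5. Suppose that, uniformly over a set of bandwidths in $[1/n,\bar h_n]$,

$$\delta\to0,\qquad \mathbb E[L;L>r]=o(\delta),\qquad \mathcal J_h=o_P(\delta).$$

Then, uniformly in these $h$, in $x\in\mathcal X_0$ and in $\tau,\tau'\in\mathcal T$,

$$\widehat s_{x,h}(\tau)=s_{x,h}(\tau)+e(\tau)+\delta^2\sum_{L_i>r}\{w_x(\Theta_i,\tau)+o_P(1)\}\,S_i^2\,k\Big(\frac{X_i^\top\widehat\beta_h(\tau)-Y_i}{h}\Big),\tag{5}$$

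where the $o_P(1)$ is also uniform in $i$. With $\Delta=N_h(\widehat\beta_h(\tau))-N_h(\widehat\beta_h(\tau'))$, the remainder satisfies

$$e(\tau)-e(\tau')=x^\top D(\tau)^{-1}\Delta\,\beta'(\tau)+o_P(\|\Delta\|+\delta|\tau-\tau'|).\tag{6}$$

In particular, if $0<u\le\delta$ and $\omega_h(u)=o(\delta^2)$, then

$$|e(\tau)-e(\tau')|=o_P(\delta^2)\,(1+|\tau-\tau'|/u).\tag{7}$$

*Proof.* By (4), $\widehat D_h=D_h+\mathcal E+J_h(\widehat\beta_h)$, where

$$\mathcal E=\Gamma_h(\widehat\beta_h)-\Gamma_h(\beta_h)-(\mathbb EJ_h)(\widehat\beta_h)+N_h(\widehat\beta_h).$$

Under B5,
$$\Gamma_h(b)=\mathbb E\Big[L\Theta\Theta^\top\!\int g(\Theta^\top b-hv/L\,|\Theta)k(v)\,dv\Big].$$
Hence $\Gamma_h$ has bounded first and second derivatives. Likewise, $\mathbb EJ_h$ and its derivative are $O(\mathbb E[L;L>r])$.

Since $\mathbb E[L^3;L\le r]\le Cr$, Lemma 2 gives $\sup\|N_h\|=O_P(\delta M^{-1/2}+\delta^2/\ell)$. With Lemma 1, this yields $\mathcal E=o_P(\delta)$. So $\widehat D_h$ is invertible whp, and $\widehat\beta_h'=\widehat D_h^{-1}\bar X=\beta_h'+o_P(\delta)$. Differentiating the first three terms of $\mathcal E$ now gives

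$$\mathcal E(\tau)-\mathcal E(\tau')=\Delta+o_P(\delta|\tau-\tau'|).$$

Define $e=x^\top D_h^{-1}\mathbb EX-x^\top(D_h+\mathcal E)^{-1}\bar X$. Then

$$\widehat s_{x,h}-s_{x,h}-e=x^\top(D_h+\mathcal E)^{-1}J_h(\widehat\beta_h)\,\widehat\beta_h',$$

which is (5).

For (6), first replace $D_h(\tau')$ by $D_h(\tau)$ in $e(\tau')$. The derivative of $e$ with respect to $D_h$ is $O(\|\mathcal E\|+\|\bar X-\mathbb EX\|)$, so this costs $o_P(\delta|\tau-\tau'|)$. The remaining difference is

$$x^\top\{D_h(\tau)+\mathcal E(\tau)\}^{-1}\{\mathcal E(\tau)-\mathcal E(\tau')\}\{D_h(\tau)+\mathcal E(\tau')\}^{-1}\bar X,$$

and (6) follows. Finally, (7) follows from Lemma 2(i) and the inequality $\omega_h(v)\le\omega_h(u)(1+v/u)$. ∎

We call the summands in (5) **spikes**. To locate them, let $U_{i,h}\in\mathcal T'$ solve $X_i^\top\beta_h(U_{i,h})=Y_i$. By B5 and Lemma 1, the slope of $\Theta_i^\top\beta_h(\cdot)$ is bounded below. Observations without a solution are therefore whp never active on $\mathcal T$. For the others we have two facts.

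- **(S1)** $U_{i,h}=U_i+O(h^2)$. Given $X_i$, its density on $\mathcal T'$ is $g(\Theta_i^\top\beta_h|\Theta_i)\,\Theta_i^\top\beta_h'=1+o(1)$.
- **(S2)** Put $\lambda=C\ell^3(h/M+n^{-1/2})$. Whp, a large observation is active at $\widehat\beta_h(\tau)$ only if $|\tau-U_{i,h}|\le\lambda$. If this interval lies in $\mathcal T$, the kernel factor equals $k(0)$ somewhere in it.

We use the local coordinates $\tau=\tau_{x,h}+\delta t$ and $T_i=(U_{i,h}-\tau_{x,h})/\delta$. Then $\widehat t=(\widehat\tau_{x,h}-\tau_{x,h})/\delta$ maximizes

$$\Phi_n(t)=\delta^{-2}\{\widehat s_{x,h}(\tau_{x,h}+\delta t)-s_{x,h}(\tau_{x,h})-e(\tau_{x,h})\}.$$

By Lemma 1,

$$\widehat m_h(x)-m_h(x)=\int_{\tau_{x,h}}^{\widehat\tau_{x,h}}x^\top\beta_h'(\tau)\,d\tau+O_P(n^{-1/2}).\tag{8}$$

This equals $\delta\{q_x\widehat t+o_P(1)\}$ whenever $\widehat t=O_P(1)$.

The next lemma shows that one observation determines the uniform error.

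**Lemma 4.** Assume B1–B6, $\max_iL_i=O_P(M)$, and $n\mathbb P(L>sM)\le Cs^{-C}$ for $1/\ell\le s\le1$. Suppose that, uniformly over a set of bandwidths $h\ge1/n$, the quantities $h$, $\delta$ and $h/(M\delta)$ are polynomially small, and $\omega_h(\delta)=o(\delta^2)$. Put $\Xi_n=\max_i\kappa(U_i,\Theta_i)S_i$. Then, uniformly in these $h$,

$$\|\widehat m_h-m_h\|_\infty=\delta\{\Xi_n+o_P(1)\}.$$

Moreover, $\widehat m_h-m_h$ equals $\pm\delta\{\Xi_n+o_P(1)\}$ at two design points $x^\pm$ with $x^+-x^-=o_P(1)$.

*Proof.* **Part 1 (moving the design point).** The continuous map $x\mapsto\tau_x$ has countably many local extreme values, since each is its extremum over a rational ball intersected with $\mathcal X_0$. Let $\mathcal U$ be the complement of these values in $(0,1)$.

If $\tau_x=u\in\mathcal U$, the map takes values on both sides of $u$ arbitrarily near $x$. Let $u_n\to u$ and $0\le h_n\to0$. The intermediate value theorem on segments gives $x_n\to x$ with $\tau_{x_n,h_n}=u_n$ for large $n$. Consequently $\kappa$, which is bounded and upper semicontinuous, is continuous at every point of $\mathcal U\times\mathcal S$.

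By a subsequence argument, both properties hold uniformly for $u$ in a compact subset of $\mathcal U$. For each $\epsilon>0$, only $O_P(1)$ observations have $S_i>\epsilon$. Their $U_i$ lie in such a compact set with probability arbitrarily close to one.

**Part 2 (upper bound).** There are $O_P(\ell^C)$ large observations. Cauchy–Schwarz gives $\mathbb E[L;L>r]=O(\ell^Cn^{-1/2})=o(\delta)$, and Lemma 2(ii) gives $\mathcal J_h=O_P(\delta^2)$. Thus Lemma 3 applies with $u=\delta$.

By (2), $\Phi_n(t)\le-ct^2+o_P(|t|)+O_P(1)$, while $\Phi_n(0)=O_P(1)$. Hence $\widehat t=O_P(1)$, uniformly in $x$ and $h$.

Whp the $U_i$ of the large observations are $\ell^{-C'}$-separated, and $\lambda=o(\delta)$. A bounded interval of $t$ therefore meets at most one active spike, say that of observation $i$. On this interval,

$$\Phi_n(t)=-c_xt^2/2+w_x(\Theta_i)S_i^2\,k(\cdots)+o_P(1),\tag{9}$$

and the middle term is negligible outside an $o(1)$-neighborhood of $T_i$.

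The maximum of (9) is at least $-o_P(1)$. So either $\widehat t=o_P(1)$, or $\widehat t=T_i+o(1)$ and

$$c_xT_i^2/2\le k(0)w_x(\Theta_i)_+S_i^2+o_P(1).$$

In the second case, $q_x|\widehat t|\le\kappa(\tau_x,\Theta_i)S_i+o_P(1)$ and $\tau_x=U_i+o_P(1)$. If $S_i\le\epsilon$, this bound is at most $C\epsilon+o_P(1)$. Otherwise it is at most $\Xi_n+o_P(1)$, by Part 1.

**Part 3 (lower bound).** Fix $\epsilon\in(0,1)$ and suppose $\Xi_n>\epsilon$. Let $i$ attain $\Xi_n$, and let $x^\circ$ attain $\kappa(U_i,\Theta_i)$. By Part 1, there are design points $x^\pm=x^\circ+o_P(1)$ at which $T_i=\pm(1-\epsilon)\Xi_n/q_{x^\circ}$.

Where the kernel factor equals $k(0)$, the value of (9) is

$$\frac{c_{x^\circ}\Xi_n^2}{2q_{x^\circ}^2}\{1-(1-\epsilon)^2\}+o_P(1).$$

This is positive and bounded away from zero, whereas (9) is at most $o_P(1)$ off the spike. Hence $\widehat t=T_i+o_P(1)$. Apply (8) and let $\epsilon\to0$. ∎

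### 3.3 Uniform Convergence

**Theorem 1.** Consider the condition

$$\mathbb P(\|X\|>t)=O(t^{-6}\log^2t),\qquad t\to\infty.\tag{10}$$

(a) Under B1–B4 and (10), $\sup_hh^{-1/2}\|\widehat m_h-m\|_\infty\to0$ in probability, over every admissible range.

(b) Under B1–B6, if (10) fails, there are an admissible sequence $h_n$ and $c>0$ such that
$$\limsup_n\mathbb P\big(\|\widehat m_{h_n}-m\|_\infty>c\,h_n^{1/2}\big)>0 .$$

*Proof.* **Part 1 (sufficiency).** Take $M=n^{1/6}\ell^{1/3}$. By (10), $\max_iL_i=O_P(M)$ and $n\mathbb P(L>r)=O(\ell^6)$. Also,
$$\delta^2=h\{\ell/(nh^3)\}^{2/3}=o(h).$$

We bound each term of (4). Since $\mathbb EL^4<\infty$, Lemma 2(i) gives $N_h=O_P(\sqrt{\ell/(nh)}+\delta^2)=o_P(h)$. Next, $\|\mathbb EJ_h\|\le C\mathbb E[L^2;L>r]=O(r^{-3})=o(h)$.

For $h\le n^{-1/10}$, Lemma 2(ii) gives $\mathcal J_h=O_P(\delta^2)$. For larger $h$, summing over all large observations gives $\mathcal J_h=O_P(\ell^6\delta^2)=o_P(h)$.

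Finally, B2 gives $\Gamma_h-\Gamma_0=o(h)$, and $\Gamma_0$ is Lipschitz because $\mathbb EL^3<\infty$. With Lemma 1, we obtain $\widehat D_h-D=o_P(h)$, and so $\widehat s_{x,h}-s_x=o_P(h)$ uniformly. By B4 and compactness, $s_x(\tau_x)-s_x(\tau)\ge c(\tau-\tau_x)^2$ on $\mathcal T$. Hence $\widehat\tau_{x,h}-\tau_x=o_P(h^{1/2})$, and (a) follows from Lemma 1.

**Part 2 (necessity).** The tail may be irregular, so we select thresholds in the manner of Pólya peaks. Let $\bar F(s)=\mathbb P(L\ge s)$. Put $j=6$ if $\mathbb EL^3<\infty$, and $j=4$ otherwise. In both cases $\phi(s)=s^j\bar F(s)/\log^2s$ is unbounded on $[e,\infty)$.

Let $M$ maximize $\phi(s)\min\{1,(T/s)^{j-1}\}$. It exists because $\bar F$ is upper semicontinuous and $s\bar F(s)\to0$. As $T\to\infty$, we have $\phi(M)\to\infty$. Maximality gives

$$\bar F(sM)\le s^{-j}\bar F(M)\quad(e/M\le s\le1),\qquad \bar F(sM)\le\frac{(1+\log s)^2}{s}\bar F(M)\quad(s\ge1).$$

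Set $n=\lceil1/\bar F(M)\rceil$ and $h=M/\sqrt n$, so that $\delta=\sqrt h$. The last display gives both tail hypotheses of Lemma 4. Moreover, $cM^p\le n\le CM^6$ and

$$nh^3/\ell\asymp M^{3-j/2}\sqrt{\phi(M)}\to\infty.$$

Thus $h$ is admissible along this sequence of sample sizes, and $h$, $\delta$ and $h/(M\delta)$ are polynomially small. In both cases $\mathbb E[L^3;L\le M]\le CM^{3-j/2}$. Hence $\omega_h(\infty)^2/\delta^4\le C/\sqrt{\phi(M)}\to0$, and Lemma 4 applies.

By B6, the continuity of $\kappa$ on $\mathcal U\times\mathcal S$, and compactness of $\mathcal S_\infty$, there is $c>0$ with $\mathbb P(\kappa(U,\Theta)>c\,|X)\ge c$ whenever $L$ is large enough. Therefore
$$\mathbb P(\Xi_n>c)\ge1-(1-c\bar F(M))^n\ge1-e^{-c}.$$
Since $m_h-m=O(h^2)$, (b) follows. At the remaining sample sizes take $h_n=n^{-1/5}$. ∎

We next find the best rate that any choice of bandwidth can deliver.

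**Theorem 2.** Assume B1–B7 with $2<a<7$, and fix exponents satisfying

$$\frac{(a-4)_+}{3a}<\gamma_1<\frac{a-2}{5a}<\gamma_2<\frac{\min\{1,a-2\}}a .$$

(a) Uniformly for $n^{-\gamma_2}\le h\le n^{-\gamma_1}$,

$$n^{1/2-1/a}h^{1/2}\,\|\widehat m_h-m_h\|_\infty=\Xi_n+o_P(1),\qquad \Xi_n=n^{-1/a}\max_i\kappa(U_i,\Theta_i)L_i .$$

For $y>0$, $\mathbb P(\Xi_n\le y)\to\exp(-y^{-a}\iint\kappa^a\,du\,d\sigma)$, and the integral is positive.

(b) If $\mathfrak b\not\equiv0$ on $\mathcal X_0$ and $n^{-\gamma_1}\le\bar h_n\to0$, then

$$\inf_{n^{-\gamma_2}\le h\le\bar h_n}\|\widehat m_h-m\|_\infty\ \asymp_P\ n^{-2(a-2)/(5a)} .$$

(c) If also $3\le a<16/3$, the lower endpoint in (b) may be replaced by any admissible $\underline h_n\le n^{-\gamma_2}$.

*Proof.* **Part 1.** Take $M=n^{1/a}$, so that $nh\delta^4=M^{4-a}/h$. In $\omega_h$, use $\min\{1,y^2\}\le y^j$ with $j=0$, $a-3$ and $2$, respectively. This gives

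$$\frac{\omega_h(\delta)^2}{\delta^4}\le C\ell^2\times\begin{cases}hM^{-\min\{1,4-a\}},&a<4,\\ M^{-(a-5)^2/2}(Mh)^{-(3a-11)/2},&4\le a\le5,\\ (Mh)^{-2},&a>5.\end{cases}$$

For $n^{-\gamma_2}\le h\le1$, this ratio and $\delta$ are polynomially small. For $h\le n^{-\gamma_1}$, so is $h/(M\delta)=(n^{1-4/a}h^3)^{1/2}$. Lemma 4 gives the expansion.

The function $\kappa$ is bounded and almost everywhere continuous. Hence B7 gives $n\mathbb P(\kappa(U,\Theta)L>yM)\to y^{-a}\iint\kappa^a\,du\,d\sigma$. This limit is positive by B6, which proves (a).

**Part 2.** For $n^{-\gamma_2}\le h\le n^{-\gamma_1}$, compare the two points $x^\pm$ of Lemma 4. Since $\mathfrak b$ is continuous,

$$\|\widehat m_h-m\|_\infty\ge\delta\{\Xi_n-o_P(1)\}-o_P(h^2).$$

The triangle inequality also gives

$$\|\widehat m_h-m\|_\infty\ge h^2\{\|\mathfrak b\|_\infty-o(1)\}-\delta\{\Xi_n+o_P(1)\}.$$

Add twice the first inequality to the second. Together with (a) and Lemma 1, this shows that $\|\widehat m_h-m\|_\infty\asymp_Ph^2+\delta$, uniformly on this range.

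For $h\ge n^{-\gamma_1}$, use the crude bound $\mathcal J_h=O_P(\ell^a\delta^2)$ in Lemma 3. Then (2), (7) and (8) give $\|\widehat m_h-m_h\|_\infty=O_P(\ell^{a/2}\delta)=o_P(h^2)$, so the same order holds.

The sum $h^2+\delta$ has its smallest order, $h_*^2$, at $h_*=n^{-(a-2)/(5a)}$. This proves (b).

**Part 3.** Let $\underline h_n\le h\le n^{-\gamma_2}$ and $u=\ell h_*^2$. Since $a\ge3$, we have $\delta\to0$. Lemma 2(ii) gives $\mathcal J_h=O_P(\delta^2)$, so Lemma 3 applies. Also $\lambda=o(u)$ and $u=o(\delta)$. Using $\min\{1,y^2\}\le y$,

$$\frac{\omega_h(u)^2}{\delta^4}\le\frac{\ell nu\,\mathbb E[L^4;L\le M]}{M^4}\le C\ell^2u\max\{1,n^{1-4/a}\}\to0,$$

because $a<16/3$.

Choose $i$ and $x^\circ$ as in Part 3 of Lemma 4, and then choose $x=x^\circ+o_P(1)$ with $\tau_{x,h}=U_{i,h}+2u$. Whp no observation is active within distance $u$ of $\tau_{x,h}$, so $\Phi_n\le o_P(1)$ there by (7). At the top of spike $i$, however, $\Phi_n\ge c\,\Xi_n^2-o_P(1)$.

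Hence $|\widehat\tau_{x,h}-\tau_{x,h}|>u$. By (8) and Lemma 1, $\|\widehat m_h-m\|_\infty\ge cu$ whp, simultaneously for all these $h$. This proves (c). ∎

The slow rate is specific to this estimator, as the next result shows.

**Theorem 3.** Assume B1–B5 and let $h=(\log n/n)^{1/7}$. The uniform error on $\mathcal X_0$ is $O_P((\log n/n)^{2/7})$ for each of the following estimators:

(a) the FH estimator, if $\mathbb P(L>t)=O(t^{-7})$;

(b) the ZKR estimator with $k$ supported in $[-1,1]$, if $\mathbb EL^p<\infty$ for some $p>7/3$;

(c) the FH estimator computed from $(Y_i/L_i,X_i/L_i)$. Here the moment conditions in B1 can be replaced by nonsingularity of $\mathbb E[\Theta\Theta^\top]$.

*Proof.* **Part 1.** For (a), take $M=h^2\sqrt{nh}\ge n^{1/7}$, so that $\delta=h^2$. Then $n\mathbb P(L>r)=O(\ell^7)$ and $\mathcal J_h=O_P(\delta^2)$, and Lemma 3 applies. Since $\mathbb EL^5<\infty$, we have $\omega_h(u)\le C\delta u$. By (2), (5) and (6), $c\,\widehat t^{\,2}\le O_P(1+|\widehat t|)$ uniformly in $x$. Now use (8) and Lemma 1.

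For (c), the normalized data follow the model with the same $\beta$ and with bounded covariates. Apply (a) at $x/\|x\|$ and multiply by $\|x\|$.

**Part 2.** For (b), let $\xi(b)=n^{-1}\sum_iX_i\mathbb I(Y_i\le X_i^\top b)-G_0(b)$. The argument of Appendix A.1 shows that $\xi$ and $\widehat\beta-\beta$ are uniformly $O_P(n^{-1/2})$.

Almost surely no $b$ fits more than $d$ observations exactly, and whp $\max_iL_i\le n^{1/p}$. The subgradient condition and a Taylor expansion of $G_0$ therefore give, uniformly on $\mathcal T'$,

$$\widehat\beta(\tau)-\beta(\tau)=D(\tau)^{-1}\{\tau(\bar X-\mathbb EX)-\xi(\widehat\beta(\tau))\}+O_P(n^{1/p-1}).$$

Truncate $L$ at $n^{1/p}$, which changes the means by $o(n^{1/p-1})$. If $\|b-b'\|\le Ch$, the summands of $\xi(b)-\xi(b')$ have variance $O(h)$, by B5. Apply Bernstein's inequality on a $1/n$-net of $\mathcal B$. Apply it also to $L\,\mathbb I(|Y/L-\Theta^\top b|\le1/n)$, which bounds the error of passing to the net. We obtain

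$$\sup_{\|b-b'\|\le Ch}\|\xi(b)-\xi(b')\|=O_P\big(\sqrt{h\ell/n}+\ell n^{1/p-1}\big)=O_P(h^4).$$

Thus $\widehat\beta-\beta$ oscillates by $O_P(h^4)$ on intervals of length $2h$. Since $\int k''=0$ and $\beta\in C^4$, it follows that $\widetilde\beta''-\beta''=O_P(h^2)$ on $\mathcal T$.

The error in the sparsity function is therefore Lipschitz with constant $O_P(h^2)$. Quadratic growth gives $\widetilde\tau_x-\tau_x=O_P(h^2)$. Since $\widetilde\beta-\beta=O_P(h^2)$, the result follows. ∎

**Remark 1.** In the models of Theorem 2(b), the exponents of the uniform rates compare as follows, ignoring logarithms.

| Tail index $a$ | 3 | 4 | 5 |
|---|---|---|---|
| FH, best admissible bandwidth | 2/15 | 1/5 | 6/25 |
| ZKR, or normalized FH | 2/7 | 2/7 | 2/7 |

The infimum in Theorem 2 is taken sample by sample. It therefore covers every data-driven choice of $h$ in the range.

### 3.4 Limiting Distribution of the Estimator

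Fix $x\in\mathcal X_0$. Write $\pi(\theta)=\theta^\top\beta'(\tau_x)$ and $\psi(y)=\int\{k(u+y)-k(u)\}^2du$. Note that $\psi(y)\asymp\min\{1,y^2\}$.

**Theorem 4.** Assume B1–B5 and B7, and let $h\asymp n^{-\gamma}$ be deterministic, with $1/7\le\gamma<1/5$.

(a) Suppose $2/(1-\gamma)<a<4$ and $A=\int\{2k(0)w_x(\theta)_+/c_x\}^{a/2}d\sigma>0$. Then

$$(n^{a-2}h^a)^{\frac1{2a-2}}\{\widehat m_h(x)-m(x)\}\xrightarrow{d}\frac{q_x}{\sqrt{a+1}}\Big\{\frac{aA}{a-1}\mathrm{Beta}\Big(\frac12,\frac{a+1}2\Big)\Big\}^{\frac1{a-1}}\mathsf F\,\mathsf T .$$

Here $\mathbb P(\mathsf F\le y)=\exp(-y^{1-a})$, and $\mathsf T$ is an independent Student variable with $a+1$ degrees of freedom.

(b) Suppose $4<a<5$. Let $W_H$ be standard two-sided fractional Brownian motion with $H=(a-3)/2$. Then

$$(nh^{a-2})^{\frac1{7-a}}\{\widehat m_h(x)-m(x)\}\xrightarrow{d}q_x\arg\max_t\{vW_H(t)-c_xt^2/2\},$$

where $v^2=a\int_0^\infty y^{2-a}\psi(y)\,dy\int w_x^2\,\pi^{a-4}d\sigma$.

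(c) Suppose $a>5$. Here B7 can be weakened to $\mathbb P(L>t)=O(t^{-a})$. Then

$$\sqrt{nh^3}\,\{\widehat m_h(x)-m(x)-h^2\mathfrak b(x)\}\xrightarrow{d}N(0,q_x^2v^2/c_x^2),$$

where $v^2=\mathbb E[(x^\top D(\tau_x)^{-1}X)^2(X^\top\beta'(\tau_x))^3]\int(k')^2$.

*Proof.* **Part 1 (scales).** Let $\delta$ be the reciprocal of the norming factor, and put

$$M=\delta\sqrt{nh},\qquad r_0=h/\delta,\qquad\Lambda=n\delta M^{-a}.$$

Both $\delta$ and $1/M$ are polynomially small. Substitution gives the following values.

| Case | $r_0/M$ | $\Lambda$ |
|---|---|---|
| (a) | $(n^{a-3}h^{3a-1})^{1/(2a-2)}$ | $1$ |
| (b) | $(n^{a-3}h^{3a-1})^{1/(14-2a)}$ | $(r_0/M)^{a-4}$ |
| (c) | $(nh^7)^{1/2}$ | $(nh^{2a-3})^{1/2}$ |

Thus $r_0/M$ is polynomially small in (a) and (b), and bounded in (c). Also, $\Lambda$ is polynomially small in (b) and (c).

Lemma 2(ii) applies, because $nh\,\mathbb E[1/L;L>r]\le C\ell^{a+1}\Lambda r_0/M$. Hence

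$$\mathcal J_h=O_P\big(n^{2/a}/(nh)\big)=O_P(\Lambda^{2/a}\delta^{2-2/a})=o_P(\delta).$$

Moreover, $\mathbb E[L;L>r]\le C\ell^{a-1}\Lambda\sqrt{h/n}=o(\delta)$. So Lemma 3 applies.

The spike width $\lambda/\delta$ is polynomially small in (a) and (b), and $O(\ell^3)$ in (c). By (S1), for $y,\epsilon>0$,

$$\mathbb P\big(\exists i:S_i^2>y+\epsilon T_i^2\big)\le C\Lambda\int(y+\epsilon t^2)^{-a/2}dt.\tag{11}$$

Finally, $h^2=o(\delta)$ in (a) and (b), and $h^2=O(\delta)$ in (c). By (8) and Lemma 1, it suffices to find the limit of $\widehat t$.

**Part 2 (case (a)).** Choose $j\in((a-3)_+,1)$. The bound $\min\{1,y^2\}\le y^j$ gives $\omega_h(\delta)^2/\delta^4\le C\ell(r_0/M)^{1-j}\to0$. So (7) holds with $u=\delta$.

In (11), take $\epsilon$ small and then $y$ large. Since boundedly many spikes are active at any point, (2) gives $\widehat t=O_P(1)$.

On a bounded interval of $t$, the expected number of pairs of overlapping spikes is $O(\ell^{2a}\lambda/\delta)\to0$. Hence (9) holds there, with at most one spike active at each point.

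Put $P_i=S_i\{2k(0)w_x(\Theta_i)_+/c_x\}^{1/2}$. An upward spike has peak value $c_x(P_i^2-T_i^2)/2+o_P(1)$. By B7 and (S1), the points $(T_i,P_i)$ converge to a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $aA\,p^{-a-1}dt\,dp$.

On $\{p>|t|\}$, substitute $t=yz$ and $p=y\sqrt{1+z^2}$. The Jacobian is $y/\sqrt{1+z^2}$, so the intensity becomes

$$aA\,y^{-a}(1+z^2)^{-(a+2)/2}\,dy\,dz .$$

Almost surely there is a unique point with the largest $y=\sqrt{p^2-t^2}$, and it is separated from the second largest. Therefore $\widehat t$ converges in law to $yz$ at that point. The intensity is a product, so $y$ and $z$ are independent. Integrating it gives the stated multiples of $\mathsf F$ and $\mathsf T$.

**Part 3 (cases (b) and (c)).** In case (c), put $H=1$ and let $W_1(t)$ be $t$ times a standard normal variable. Taking $y=\epsilon=\ell^{-7}$ in (11) shows that the spikes contribute $o_P(1+t^2)$ to $\Phi_n(t)$, uniformly in $t$.

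In both cases $nh\delta^4=r_0^{-2H}$ and $r_0\to\infty$. The tail bound then gives $\omega_h(\delta t)^2\le C\ell\delta^4t^{2H}$ for $t>0$. By Lemmas 1 and 2, replacing $\widehat\beta_h$ by $\beta_h$ inside $N_h$ costs $o_P(\delta^2)$. So consider

$$Z_n(t)=\delta^{-2}\{N_h(\beta_h(\tau_{x,h}+\delta t))-N_h(\beta_h(\tau_{x,h}))\}.$$

The variance bound in Appendix A.2 gives $\mathbb E\|Z_n(t)-Z_n(t')\|^2\le C|t-t'|^{2H}$. Since $2H>1$, Kolmogorov's chaining argument gives tightness on compact sets and $\mathbb E\sup_{|t|\le T}\|Z_n(t)\|\le CT^H$. Summing over dyadic $T$ yields $\sup_t\|Z_n(t)\|/(1+|t|^{3/2})=O_P(1)$.

By (2) and (6), $\widehat t=O_P(1)$. Uniformly on compact sets,

$$\Phi_n(t)=z_n(t)-c_xt^2/2+o_P(1),\qquad z_n(t)=x^\top D(\tau_x)^{-1}Z_n(t)\beta'(\tau_x).$$

The independent centered summands of $z_n$ are bounded by $Cr^2/(nh\delta^2)=C\ell^{-2}$, so the Lindeberg condition holds.

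To compute variances, condition on $X$. The factor $g$ may be replaced by $1/\pi(\Theta)$ with relative error $o(1)$, because $g$ is Lipschitz and $\int|u|\{k(u+y)-k(u)\}^2du\le C(1+|y|)\psi(y)$. The squared mean contributes $O(1/(n\delta^2))=o(1)$. Thus

$$\operatorname{Var}\{z_n(t)-z_n(t')\}=r_0^{2H}\,\mathbb E\Big[\frac{w_x(\Theta)^2}{\pi(\Theta)}L^3\,\psi\Big(\frac{L\pi(\Theta)|t-t'|}{r_0}\Big);L\le r\Big]+o(1).$$

In (c), this tends to $v^2|t-t'|^2$ by dominated convergence.

In (b), $r/r_0\to\infty$, and $r_0^a\,\mathbb P(L/r_0\in ds,\Theta\in d\theta)$ converges to $as^{-a-1}ds\,\sigma(d\theta)$ on compact subsets of $s>0$. The regions near $s=0$ and $s=\infty$ are negligible, because $3<a<5$. The limit is $v^2|t-t'|^{a-3}$.

Hence $\Phi_n$ converges weakly on compact sets to $vW_H(t)-c_xt^2/2$. This process tends to $-\infty$ as $|t|\to\infty$. Its maximizer is unique: this is clear if $v=0$, and a continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Since $\widehat t$ is tight, the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) completes the proof. ∎

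**Remark 2.** Part (c) includes bounded covariates. It confirms the normality that FH suggest, for these bandwidths. The limit in (a) has polynomial tails, and infinite variance if $a\le3$. If $v\ne0$, the limit in (b) is nondegenerate. Gaussian concentration bounds its tails by $C\exp(-ct^{4-2H})$, so it is not normal either.

## 4 An Explicit Design

### 4.1 The Model

Let $Z\ge1$ be nondegenerate, with $\mathbb EZ^p<\infty$ for some $p>2$. Take $X=(1,Z)^\top$ and

$$Y=(1+Z)\log U-(1+2Z)\log(1-U).\tag{12}$$

Let $\mathcal X=\{1\}\times[1,\infty)$ and $\mathcal X_0=\{1\}\times[z_0,z_1]$, where $\mathbb EZ\le z_0<z_1$. Take $\alpha\le0.4$. We verify B1, B2, B4–B6 and $\mathfrak b\not\equiv0$.

At quantile level $\tau$, $g=\tau(1-\tau)/(\theta_1+\theta_2+\theta_2\tau)$. This is smooth on $[0,1]\times\mathcal S$, and differentiation in the response acts as $g\,\partial_\tau$. Hence B5 and B2 hold, and B1 is immediate.

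For $x=(1,z)^\top$,

$$q(\tau|x)=\frac{1+z}{\tau}+\frac{1+2z}{1-\tau},\qquad \tau_x=\frac{\sqrt{1+z}}{\sqrt{1+z}+\sqrt{1+2z}}\in(0.41,0.45).$$

So B4 holds, and $\tau_x$ is strictly decreasing in $z$.

For a positive definite $2\times2$ matrix $D$, put $\zeta=D_{12}/D_{11}$ and $\nu=D_{22}-D_{12}^2/D_{11}$. Then

$$(1,z)D^{-1}(1,z')^\top=\frac1{D_{11}}+\frac{(z-\zeta)(z'-\zeta)}{\nu}.\tag{13}$$

For $D=D(\tau)$, the identity $\beta'=D^{-1}\mathbb EX$ gives $(\mathbb EZ-\zeta)/\nu=\beta_2'>0$. Hence $x^\top D^{-1}(0,1)^\top=(z-\zeta)/\nu>0$ on $\mathcal X_0$. Since $\mathcal S_\infty=\{(0,1)^\top\}$, B6 holds.

For the bias, put $V_\tau=1+Z+Z\tau$. Formula (3) becomes

$$B(\tau)=-\frac{\mu_2}2\,\mathbb E\Big[\frac{XX^\top}{V_\tau}\Big]^{-1}\mathbb E\Big[\frac X{V_\tau}\,\partial_\tau\frac{\tau(1-\tau)}{V_\tau}\Big].$$

This is analytic in a neighborhood of $[0,1]$. So $\mathfrak b$ extends analytically to $z>-1/2$.

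As $z\downarrow-1/2$, we have $\tau_x\to1$ and $q_x/c_x\to0$, so $\mathfrak b\to(1,-1/2)B(1)$. This limit is $\mu_2/2$ times the intercept in the regression of $1/V_1$ on $V_1=1+2Z$, with weights $1/V_1$. The slope of that regression is negative, so its intercept is positive. By analyticity, $\mathfrak b$ vanishes identically on no interval.

Thus, in model (12), condition (10) is necessary and sufficient for the FH bound, whatever the law of $Z$ as above. For Pareto $Z$, B7 holds as well.

### 4.2 Inconsistency with Finite Variance

**Theorem 5.** In model (12), assume B3 and $\mathbb P(Z>t)=t^{-a}$ for $t\ge1$. Let $h\asymp n^{-\gamma}$, with $0<\gamma<1/3$ and $2<a<2/(1-\gamma)$. Let $\tau^*$ maximize $D_{11}(\tau)=\mathbb E[1/q(\tau|X)]$. Then

$$\sup_{x\in\mathcal X_0}|\widehat m_h(x)-Q(\tau^*|x)|\xrightarrow{p}0.$$

In particular, $\widehat m_h(x)$ is inconsistent at every point of $\mathcal X_0$ except at most one.

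*Proof.* Each function $1/q(\cdot|x)$ is strictly concave. So $\tau^*$ is unique and lies in $(0.41,0.45)$.

Whp $\max_iL_i\le\sqrt n$. The entries $(1,1)$ and $(1,2)$ of $\widehat\Gamma_h$ carry weights at most $L_i$. For them, the argument of Appendix A.2 with $r=\sqrt n$ bounds the deviation by $C\{\sqrt{\ell/(nh)}+\ell/(\sqrt nh)\}\to0$. With Lemma 1, $\widehat D_{11}$ and $\widehat\zeta$ are therefore uniformly consistent.

Lemma 2 with $r=\ell$, together with $J_h\succeq0$, gives $\widehat\nu\ge\nu-o_P(1)$. Since $z\ge\mathbb EZ>\zeta$, identity (13) yields, uniformly,

$$-\widehat s_{x,h}(\tau)=\frac1{\widehat D_{11}}+\frac{(z-\widehat\zeta)(\bar Z-\widehat\zeta)}{\widehat\nu}\ge\frac1{D_{11}(\tau)}-o_P(1).$$

Fix a small interval around $\tau^*$. The largest $Z_i$ with $U_i$ in this interval has order $n^{1/a}$. By Lemma 1 and continuity of $\widehat\beta_h$, its residual vanishes at some $\tau=U_i+o_P(1)$.

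At that $\tau$, $\widehat D_{22}\ge k(0)Z_i^2/(nh)\to\infty$. Hence $\widehat\nu\to\infty$, and the last inequality is an equality up to $o_P(1)$. Shrinking the interval gives $\min_{\mathcal T}(-\widehat s_{x,h})\le1/D_{11}(\tau^*)+o_P(1)$.

It follows that $\widehat\tau_{x,h}\to\tau^*$ uniformly in $x$, and Lemma 1 gives the limit. The last claim holds because $\tau_x$ is strictly monotone in $z$. ∎

At the rule-of-thumb order $h\asymp n^{-1/5}$, this covers $2<a<5/2$. For $7/3<a<5/2$, the ZKR estimator of Theorem 3(b) still converges at rate $(\log n/n)^{2/7}$ on the same data.

## 5 Concluding Remarks

In smooth models with nondegenerate modes, the bounded design in the FH theorem can be replaced by (10). Under B5 and B6, no weaker tail condition suffices. In those models the order of smoothing and estimation can change the polynomial rate of convergence, even when the bandwidth is chosen in hindsight. Under B5, dividing each observation by $\|X_i\|$ restores the rate and preserves convexity.

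Some cases are not settled here. For $a\notin[3,16/3)$, Theorem 2 does not cover bandwidths below $n^{-\gamma_2}$. Theorem 4 omits the boundary indices $a=4$ and $a=5$. For the ZKR estimator, we prove only that moments above $7/3$ are sufficient.

## A Appendix

### A.1 Proof of Lemma 1

We have $G_h(b)=\mathbb E[X\int F(X^\top b-hu|X)k(u)\,du]$ and $G_0(\beta(\tau))=\tau\mathbb EX$. By B1–B3, $\|G_h-G_0\|\le Ch^2$, and $\Gamma_h\succeq cI$ on $\mathcal B$ for $0\le h\le1$. Convexity gives $\beta_h-\beta=O(h^2)$.

The functions $x_jK((x^\top b-y)/h)$ are a fixed function times monotone transforms of elements of a finite-dimensional vector space. They therefore form a VC-subgraph class, whose envelope $\|x\|$ is square integrable. Empirical means over such a class converge uniformly at rate $n^{-1/2}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.14.1).

On the sphere $\|b-\beta_h(\tau)\|=\varrho$, the radial derivative of the sample objective is thus at least $c\varrho-O_P(n^{-1/2})$. Convexity gives the second bound.

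Under B5, $F(X^\top b-hu|X)$ is the cdf of $g(\cdot|\Theta)$ evaluated at $\Theta^\top b-hu/L$. Each derivative in $b$ therefore brings only a factor $\Theta$. Taylor's formula gives $G_h\to G_0$ in $C^3(\mathcal B)$, and

$$h^{-2}(G_h-G_0)(b)\to\frac{\mu_2}2\,\mathbb E[Xf^{(1)}(X^\top b|X)]\quad\text{in }C^2(\mathcal B).$$

Differentiating $G_h(\beta_h(\tau))=\tau\mathbb EX$ shows that $\beta_h\to\beta$ in $C^3$. The identity

$$\Big\{\int_0^1\Gamma_0(\beta+t(\beta_h-\beta))\,dt\Big\}(\beta_h-\beta)=-(G_h-G_0)(\beta_h)$$

then gives $h^{-2}(\beta_h-\beta)\to B$ in $C^2$.

By B4 and compactness, $\tau_x$ is continuous, $\inf_xc_x>0$, and the maxima are uniformly well separated. Since $s_{x,h}\to s_x$ in $C^2$, the maximizer $\tau_{x,h}$ is unique and continuous, and (2) and its local form hold.

The first-order condition gives $\tau_{x,h}-\tau_x=-h^2x^\top B''(\tau_x)/c_x+o(h^2)$. Substituting this into $m_h(x)=x^\top\beta_h(\tau_{x,h})$ gives (3). ∎

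### A.2 Proof of Lemma 2

Each entry of $XX^\top k_h(X^\top b-Y)\mathbb I(L\le r)$ is bounded by $Cr^2/h$. Also,

$$\mathbb E\big[\{k_h(X^\top b-Y)-k_h(X^\top b'-Y)\}^2\,\big|\,X\big]\le\frac Ch\sup_yf(y|X)\min\{1,(L\|b-b'\|/h)^2\}.$$

The same bound without the minimum holds for a single kernel term. The supremum of $f$ is at most $C/L$ under B5, and at most $C$ in general.

Bernstein's inequality and a union bound prove (i) on an $n^{-7}$-net of the parameters $(b,b',h)$. The summands are $Cn^5$-Lipschitz in these parameters. Moreover, $\omega_h$ is subadditive, $\omega_h(2n^{-7})=o(1/n)$, and $\omega_h$ changes by a bounded factor between neighboring bandwidths. So (i) extends to all parameters.

For (ii), work on the event $\max_iL_i\le n$. Inactive observations contribute at most $Cn^3e^{-\ell^2}$.

An observation active at $b$, with $h\le h_n^*$, satisfies $|X_i^\top b'-Y_i|\le2h_n^*\ell^2$ at the nearest net point $b'$. The number of large observations satisfying this inequality is binomial, with mean at most $n^{-\epsilon}$ for some $\epsilon>0$. It reaches $j$ with probability at most $n^{-j\epsilon}$. For a sufficiently large constant $j$, a union bound over the net completes the proof. ∎
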